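# Sharp Mixed-Integer Models for Many Copies of a Univariate Piecewise Linear Function with Integer Data: Economies of Scale and Cartesian Products

Claude

*Autonomous unpublished manuscript*

We study the size of Mixed Integer Programming (MIP) models for $n$ constraints $f(x_r)\le z_r$ that share one univariate lower semicontinuous piecewise linear function $f$. When $f$ has $K$ pieces and $B$-bit integer data, we construct a sharp model with $(n+K)B^5\,2^{O(\sqrt{\log K})}$ variables and constraints. For convex $f$ the model is a linear program. For $n\ge K$ and $B=O(\log K)$ its size is $K^{o(1)}$ per copy. The standard formulations use $\Theta(K)$ per copy, and for some of these functions every sharp model of a single copy has size at least $K^{1/2-o(1)}$. It follows that the extension complexity of a Cartesian power of a polygon can be smaller than the sum over its factors by a polynomial factor. We also note that some functions of two variables admit no comparable saving.

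*Key words:* Mixed Integer Programming, Piecewise Linear Functions, Extension Complexity

## 1. Introduction

We consider optimization problems in which one piecewise linear function is applied to many variables. This happens when a cost curve is shared by several arcs, machines, time periods or scenarios.

The usual approach is to model each occurrence separately. Vielma et al. (2010) take this route for separable functions and therefore concentrate on models of a single function. They compare these models by size and by two measures of strength. A model is *sharp* if its Linear Programming (LP) relaxation projects onto the convex hull of the modeled set (Jeroslow and Lowe 1984). It is *locally ideal* if the vertices of this relaxation satisfy the integrality requirements (Padberg 2000). For a univariate function with $K$ pieces, all their models have $\Theta(K)$ variables and constraints. The logarithmic and zig-zag models (Vielma and Nemhauser 2011, Huchette and Vielma 2023) have few integer variables, but keep $\Theta(K)$ continuous ones.

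A sharp model of one copy can be compressed only to a limited extent, because its relaxation is an extended formulation of a planar convex set. Every $K$-gon has such a formulation with $O(K^{2/3})$ inequalities (Shitov 2014), and $O(\sqrt K)$ suffice for cyclic polygons (Kwan et al. 2022). However, some $K$-gons with small integer coordinates need $\Omega(\sqrt{K/\log K})$ (Fiorini et al. 2012). A sharp model built copy by copy thus has worst-case size at least $nK^{1/2-o(1)}$.

Our main objective is to show that this barrier disappears when the copies are modeled together. For every univariate lower semicontinuous function with $K\ge2$ pieces and $B$-bit integer data, we give a sharp model of $n$ copies of size

$$(n+K)\,B^5\,2^{O(\sqrt{\log K})}. \tag{1}$$

Each copy keeps its own argument and its own value, so different copies may appear in unrelated constraints.

The result also bears on Cartesian products. Let $\operatorname{xc}(P)$ be the least number of inequalities in an extended formulation of $P$. Weltge (2016) and Grande et al. (2018) asked whether $\operatorname{xc}(P\times P')=\operatorname{xc}(P)+\operatorname{xc}(P')$. Tiwary et al. (2017) proved this when one factor is a pyramid. Liu (2026) recently showed that it fails in general, and that the difference between the two sides is unbounded. We obtain $K$-gons with $\operatorname{xc}(P^n)\le n\operatorname{xc}(P)^{o(1)}$ for $n\ge K$, and polytopes with $\operatorname{xc}(R\times R)\le(\sqrt2+\varepsilon)\operatorname{xc}(R)$. We know of no earlier example in which $n\operatorname{xc}(P)/\operatorname{xc}(P^n)$ is unbounded.

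Several ingredients come from elsewhere. Savings from evaluating one function on many inputs go back to the mass production of Boolean circuits (Uhlig 1974), and expanders serve a similar purpose in batch codes (Ishai et al. 2004). Our shared tables are real-valued relatives of Bloom and Bloomier filters (Bloom 1970, Chazelle et al. 2004). Absorbing a small signed error into a Hamming distance is in the spirit of Hrubeš (2020). Letting distant parts of a convex boundary share variables is an idea of Shitov (2014) and Kwan et al. (2022). The difficulty specific to our setting is that each inequality of each copy must be one fixed nonnegative combination of constraints, whatever values the other copies take. Lemma 2 is the step that allows sharing under this restriction.

We proceed as follows. Section 2 defines the models and reduces the convex case to finding a family of nonnegative functions. Section 3 constructs this family, and Section 4 gives the properties of the resulting model. Section 5 extends the model to lower semicontinuous functions, Section 6 discusses non-separable functions, and Section 7 concludes. All proofs are in Appendix EC.1.

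## 2. Modeling Many Copies of a Piecewise Linear Function

As in Vielma et al. (2010), we describe a function through its epigraph. Let $C^+:=\{(0,z):z\ge0\}$.

**Definition 1.** A univariate function $f$ has *$K$ pieces and $B$-bit data* if

$$\operatorname{epi}(f)=C^++\bigcup_{k=1}^K\operatorname{conv}\{(d_k,f_k),(d_k',f_k')\} \tag{2}$$

for integers $d_k,f_k,d'_k,f'_k\in\{0,\dots,2^B-1\}$.

After scaling and translation, this covers every lower semicontinuous piecewise linear function with compact domain and rational data. The set we model is

$$\operatorname{epi}(f)^n=\{(x,z)\in\mathbb R^n\times\mathbb R^n:\ (x_r,z_r)\in\operatorname{epi}(f)\quad\forall r\in\{1,\dots,n\}\}.$$

One further inequality gives a model of the separable function $\sum_r f(x_r)$.

A *model* of a set is a system of linear constraints in $(x,z)$ and in additional continuous and binary variables, whose solutions project onto the set. An *LP model* has no binary variables, so it is trivially sharp and locally ideal. The *size* of a model is its number of variables plus its number of equations and inequalities. The extension complexity $\operatorname{xc}$ is the least number of inequalities in an LP model. All constants in $O(\cdot)$ are absolute, and $[\,\cdot\,]$ is the 0–1 indicator of a statement.

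The main work concerns a continuous convex function $\varphi$ with breakpoints $d_0<\dots<d_K$, where all $d_k$ and $\varphi(d_k)$ lie in $\{0,\dots,2^B-1\}$. Let $\ell_a$ be the affine function that agrees with $\varphi$ on $[d_{a-1},d_a]$. We may assume that the slopes increase strictly. The *slack* of piece $a$ is $S_a:=\varphi-\ell_a$. It vanishes at $d_{a-1}$ and $d_a$. At any other breakpoint it is a positive fraction with denominator $d_a-d_{a-1}$, and

$$2^{-B}\le S_a(d_k)\le2^{2B+1}\qquad\forall k\notin\{a-1,a\}. \tag{3}$$

Let $\mathcal V:=\{d_0,\dots,d_K\}$. A *family* is a finite set $\mathcal G$ of nonnegative functions on $\mathcal V^n$. For real functions $g,g'$ on $\mathcal V^n$, we write $g\preceq g'$ if $g'-g$ is a nonnegative linear combination of members of $\mathcal G$. Such relations can be added, chained and multiplied by nonnegative constants. They remain true when $\mathcal G$ is enlarged.

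The following is the easy direction of the factorization theorem of Yannakakis (1991).

**Lemma 1.** *If $0\preceq S_a(x_r)$ for all $a$ and $r$, then $\operatorname{epi}(\varphi)^n$ has an LP model of size $O(|\mathcal G|+n)$.*

## 3. A Joint Model for Convex Functions

In this section we construct a family that satisfies the hypothesis of Lemma 1. We first show how $n$ copies can share a table, and then describe $\varphi$ through tables. Throughout we let

$$\nu:=\Big\lceil\sqrt{\log_2(K+1)}\,\Big\rceil,\qquad H:=4\cdot8^\nu,\qquad\rho:=2^{14}H.$$

### 3.1. Shared tables

Let $U$ be a set with $K+1$ elements. A *key* is a map $u:\mathcal V^n\to U$, and a *table* is a map $T:U\to\mathbb R$.

**Lemma 2.** *There is a list $\mathcal H$ of $8^\nu$ maps from $U$ to a set $Y$ of size $2^{2\nu+11}$ with the following property. Let*

$$\delta(u,c):=\sum_{h\in\mathcal H}[h(u)\ne h(c)].$$

*For any keys $u_1,\dots,u_n$ and any table $T:U\to[-1,1]$, there is a family of size $(n+K)2^{O(\nu)}$ for which*

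$$\pm\big(T(u_r)-T(c)\big)\preceq4\,\delta(u_r,c)\qquad\forall r\in\{1,\dots,n\},\ c\in U. \tag{4}$$

Listing the relations (4) directly would take $2n(K+1)$ functions. Instead we split the copies into groups. Each group receives eight smaller tables, whose sum reproduces $T$ on a short list that contains the keys of the group. We then repeat the construction inside each group.

Rational table entries can also be multiplied by bounded functions.

**Lemma 3.** *Let $T:U\to[-2,2]$ take rational values with denominators less than $2^\beta$. For any keys $u_1,\dots,u_n$ and any $g_1,\dots,g_n:\mathcal V^n\to[-1,1]$, there is a family of size $\beta(n+K)2^{O(\nu)}$ for which*

$$\pm\big(T(u_r)-T(c)\big)g_r\preceq48\,\delta(u_r,c)\qquad\forall r\in\{1,\dots,n\},\ c\in U. \tag{5}$$

### 3.2. Charts

We examine the graph of $\varphi$ at the scales $\tau_j:=2^{-B-2}\rho^j$ for $j\in\{0,\dots,J\}$. Here $J=O(B)$ is the least integer with $\tau_J\ge2^{2B+1}$.

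Fix a piece $a$ and a level $j$. The interval

$$W:=\{x\in[d_0,d_K]:S_a(x)\le2\tau_j\}$$

has length $|W|\ge1$. Let $\omega$ be the power of two with $\omega\le|W|<2\omega$, and let $s$ be the largest multiple of $\omega$ with $s\le\min W$. Then $W\subseteq[s,s+3\omega]$. Let $\tilde\ell$ be the affine function obtained by rounding $\ell_a(s)$ and $\ell_a(s+3\omega)$ down to multiples of $\tau_j$.

We call $c_j(a):=(j,\omega,s,\tilde\ell)$ a *chart* of level $j$. Different pieces may have the same chart. The breakpoints and the local coordinates of a chart $c$ are

$$I(c):=\{x\in\mathcal V\cap[s,s+3\omega]:\varphi(x)-\tilde\ell(x)\le2\tau_j\},\qquad
\Phi_c(x,z):=\Big(1,\ \frac{x-s}{3\omega},\ \frac{z-\tilde\ell(x)}{2\tau_j}\Big).$$

The *corners* of $c$ are the four points that $\Phi_c$ maps to $\{1\}\times\{0,1\}^2$, listed in a fixed order of that set. For each $a$ and each $j<J$ we call $c_j(a)$ a *child* of $c_{j+1}(a)$. A chart may be a child of several charts.

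**Lemma 4.**

*(a) For $c=c_j(a)$, the set $I(c)$ consists of consecutive breakpoints, and*

$$\{x\in\mathcal V:S_a(x)\le\tau_j\}\subseteq I(c)\subseteq\{x\in\mathcal V:S_a(x)\le2\tau_j\}. \tag{6}$$

*Moreover $\Phi_c(x,\varphi(x))\in[0,1]^3$ for all $x\in I(c)$. There is a vector $\alpha_j(a)$ with $\|\alpha_j(a)\|_1\le4\tau_j$ such that $z-\ell_a(x)=\alpha_j(a)^T\Phi_c(x,z)$ for all $(x,z)\in\mathbb R^2$.*

*(b) The charts of each level can be colored with $O(B)$ colors so that distinct charts of the same color have disjoint sets $I(c)$.*

*(c) In such a coloring, each chart has at most $2\rho$ children of each color.*

By (3) and (6) we have $I(c_0(a))=\{d_{a-1},d_a\}$ and $I(c_J(a))=\mathcal V$. We also have $I(c')\subseteq I(c)$ for each child $c'$ of $c$.

Fix the colorings. We label each child of a chart by its color and by its rank among the children of that color. There are $O(B\rho)$ labels. Let $\operatorname{ch}(c,i)$ be the child of $c$ with label $i$, or the symbol $\bot$ if there is none. We set $\operatorname{ch}(\bot,i):=\bot$ and $I(\bot):=\emptyset$. Each level has at most $K$ charts, so we may identify these charts and $\bot$ with distinct elements of $U$. Tables are set to zero on unused elements.

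### 3.3. Passing from a chart to a child

Let $c$ be a chart of level $j+1$, let $i$ be a label, and let $c'=\operatorname{ch}(c,i)$. We split $I(c)$ into a *left*, a *middle* and a *right* part. To each nonempty part we assign four points, with repetitions if needed, whose convex hull contains $(x,\varphi(x))$ for every $x$ in the part.

- If $c'\ne\bot$, the middle part is $I(c')$. For $j\ge1$ its points are the corners of $c'$. For $j=0$ they are the two points of the graph over $I(c')$.
- If $c'\ne\bot$, the left and right parts consist of the remaining breakpoints on either side of $I(c')$. Such a part $\{d_p,\dots,d_q\}$ receives $(d_p,\varphi(d_p))$ and $(d_q,\varphi(d_q))$. If $q\ge p+2$, it also receives the intersection of the graphs of $\ell_{p+1}$ and $\ell_q$.
- If $c'=\bot$, the left part is all of $I(c)$, and its points are the corners of $c$.

Let $M(c,i)$ be the $3\times12$ matrix whose columns are the images of these points under $\Phi_c$, in the order left, middle, right. An empty part gives four zero columns, and $M(\bot,i):=0$.

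For $x\in I(c)$, fix convex weights that express $(x,\varphi(x))$ through the four points of its part. Extend them by zeros to a vector $\mu(c,i,x)\in[0,1]^{12}$. Since $\Phi_c$ is affine,

$$\Phi_c(x,\varphi(x))=M(c,i)\,\mu(c,i,x). \tag{7}$$

**Lemma 5.** *The entries of $M(c,i)$ lie in $[-2,2]$ and are rationals with $O(B)$ bits. If $c=c_{j+1}(a)$ and $\operatorname{ch}(c,i)=c_j(a)$, then $z-\ell_a(x)\ge\tau_j$ at every point assigned to the left or right part.*

### 3.4. The family

Fix a copy $r$ and a piece $a$, and write $c_j=c_j(a)$. Let $\chi_j$ be the color of $c_j$. For $j<J$, let $i_j$ be its label as a child of $c_{j+1}$. We define the following functions of $x_r\in\mathcal V$.

- $\kappa_j$ is the chart of level $j$ and color $\chi_j$ with $x_r\in I(\kappa_j)$, or $\bot$ if there is none.
- $\gamma_j:=\operatorname{ch}(\kappa_{j+1},i_j)$ for $j<J$, and $\gamma_J:=\kappa_J$. Note that $\kappa_J=c_J$.
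- $E_j:=[x_r\notin I(\gamma_j)]$.
- $\theta_j:=\Phi_{\gamma_j}(x_r,\varphi(x_r))$ if $E_j=0$, and $\theta_j:=0$ otherwise.
- For $j<J$, $\mu_j:=\mu(\gamma_{j+1},i_j,x_r)$ if $E_{j+1}=0$, and $\mu_j:=0$ otherwise.

Both $\kappa_j$ and $\gamma_j$ are guesses of $c_j$ that use little information about $a$. A chart $\gamma_j\ne\bot$ has color $\chi_j$, so

$$E_j=0\quad\Longrightarrow\quad\gamma_j=\kappa_j. \tag{8}$$

For $j<J$ we call $(j,\chi_{j+1},\chi_{j+2},i_j,i_{j+1})$ a *signature*, omitting any undefined entries. Since labels include colors, there are $O(B^4\rho^2)$ signatures. The functions below depend on $a$ only through the signature. We let $\mathcal G$ contain them for every signature that occurs.

**F1.** For each copy, the function $E_j$, the twelve components of $\mu_j$, and the functions

$$E_{j+1}(1-E_j),\qquad E_{j+1}(1\pm\theta_{j,l}),\qquad E_j+[h(\gamma_j)\ne y]-[h(\kappa_j)\ne y]$$

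for $l\in\{1,2,3\}$, $h\in\mathcal H$ and $y\in Y$. The last of these are nonnegative by (8).

**F2.** For each $h\in\mathcal H$ and $y\in Y$, the family of Lemma 2 for the keys $\kappa_{j+1}$ of the $n$ copies and the table $c\mapsto[h(\operatorname{ch}(c,i_j))\ne y]$.

**F3.** If $j\le J-2$, for each of the 36 matrix positions $(l,t)$, the family of Lemma 3 for the keys $\kappa_{j+2}$ and multipliers $\mu_{j,t}$ of the $n$ copies and the table $c\mapsto M_{lt}(\operatorname{ch}(c,i_{j+1}),i_j)$.

## 4. Properties of the Joint Model

We first state that the construction is valid and give its size. We then compare it with models built copy by copy.

**Proposition 1.** *The family $\mathcal G$ has size $(n+K)B^52^{O(\nu)}$, and $0\preceq S_a(x_r)$ for all $a$ and $r$.*

The proof follows the slack from level $J$ down to level $0$. When $E_j=1$, level $j$ contributes a surplus of order $\tau_j$. This surplus pays for all errors caused by wrong guesses at finer levels. Together with Lemma 1, the proposition gives the result for convex functions.

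**Theorem 1.** *Let $\varphi$ be a continuous convex univariate piecewise linear function with $K\ge2$ pieces, whose breakpoints and values at breakpoints are $B$-bit integers. For every $n$, the set $\operatorname{epi}(\varphi)^n$ has an LP model of size at most* (1).

For the comparison we use a known lower bound.

**Theorem 2** (Fiorini et al. 2012)**.** *For every $K\ge3$ there is a convex $K$-gon $P_K$ with vertices on an $O(K)\times O(K^2)$ integer grid and $\operatorname{xc}(P_K)=\Omega(\sqrt{K/\log K})$.*

**Corollary 1.** *There are convex functions $\varphi$ with at most $K$ pieces and $O(\log K)$-bit data such that every sharp model of $\operatorname{epi}(\varphi)$ has $\Omega(\sqrt{K/\log K})$ inequalities, while $\operatorname{epi}(\varphi)^n$ has an LP model of size $n\,2^{O(\sqrt{\log K})}$ for all $n\ge K$.*

**Corollary 2.**

*(a) If $P$ is a convex $K$-gon with $B$-bit integer vertices, then $\operatorname{xc}(P^n)$ is at most* (1).

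*(b) As $K\to\infty$, we have $\operatorname{xc}(P_K^n)\le n\operatorname{xc}(P_K)^{o(1)}$ uniformly over $n\ge K$.*

*(c) For every $\varepsilon>0$ there is a polytope $R$ of positive dimension with $\operatorname{xc}(R\times R)\le(\sqrt2+\varepsilon)\operatorname{xc}(R)$.*

The size per copy cannot be bounded by a constant. If $\varphi$ has $K$ distinct slopes, then $\operatorname{epi}(\varphi)^n$ has $(K+1)^n$ vertices. Their preimages are distinct faces of the relaxation of any sharp model. A polyhedron with $m$ inequalities has at most $2^m$ nonempty faces, so $m\ge n\log_2(K+1)$. This is the argument of Goemans (2015). Table 1 collects the bounds.

| Sharp model | Worst-case size per copy |
|---|---|
| Copy by copy, with a formulation from Vielma et al. (2010) | $\Theta(K)$ |
| Copy by copy, with any formulation | $\Omega(\sqrt{K/\log K})$ |
| Joint model (Theorems 1 and 3) | $2^{O(\sqrt{\log K})}$ |
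| Any model | $\Omega(\log K)$ |

**Table 1** Sizes for $n\ge K$ copies of a univariate function with $O(\log K)$-bit data.

## 5. Extension to Lower Semicontinuous Functions

For a general function of the form (2) we apply Theorem 1 three times. Two applications force binary variables of each copy to spell out the data of one piece. The third adds the convex envelope of $f$, which makes the model sharp.

**Theorem 3.** *Let $f$ be a univariate lower semicontinuous function with $K\ge2$ pieces and $B$-bit data. For every $n$, the set $\operatorname{epi}(f)^n$ has a sharp binary MIP model of size at most* (1).

All sharp models have the same projected relaxation. Hence, under any additional constraints on $(x,z)$, the joint model gives the same LP bound as a sharp model built copy by copy.

## 6. Non-Separable Functions

The proof uses univariateness in Lemma 4(b), which relies on each vertex lying in few charts. For a function of two variables, one vertex can lie in every piece. The resulting obstruction follows directly from a known theorem.

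**Theorem 4** (Tiwary et al. 2017)**.** *If $P$ and $P'$ are polytopes of positive dimension and one of them is a pyramid, then $\operatorname{xc}(P\times P')=\operatorname{xc}(P)+\operatorname{xc}(P')$.*

**Corollary 3.** *There are convex functions $f$ of two variables, affine on $K$ triangles and with $O(\log K)$-bit integer vertices and vertex values, such that for every $n$ each sharp model of $\operatorname{epi}(f)^n$ has $\Omega(n\sqrt{K/\log K})$ inequalities.*

Thus Theorem 3 does not extend to all bivariate functions.

## 7. Conclusions

Modeling repeated univariate functions one at a time can be far from optimal, even when each is modeled optimally and no loss in the LP bound is allowed. For $n\ge K$ copies and $O(\log K)$-bit data, a sharp model needs only $K^{o(1)}$ variables and constraints per copy.

The result is asymptotic. The constants are large, the maps of Lemma 2 come from a probabilistic argument, and our measure of size does not count nonzero coefficients. We therefore make no claim about solve times.

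We leave three questions open:

- Can the dependence on $B$ be removed?
- Can $2^{O(\sqrt{\log K})}$ be replaced by a power of $\log K$?
- Can the models for non-convex functions be made locally ideal, rather than only sharp?

## Appendix EC.1. Proofs

### EC.1.1. Families and shared tables

*Proof of Lemma 1.* Let $A\subseteq\mathbb R^{2n+|\mathcal G|}$ be the affine hull of the points

$$\big(x,\ (\varphi(x_r))_{r=1}^n,\ (g(x))_{g\in\mathcal G}\big),\qquad x\in\mathcal V^n.$$

It is described by at most $2n+|\mathcal G|$ equations. Consider the system

$$(x,w,\lambda)\in A,\qquad\lambda\ge0,\qquad w\le z,\qquad d_0\le x_r\le d_K\quad\forall r.$$

By hypothesis, for each $a$ and $r$ there are $\pi_g\ge0$ such that $w_r-\ell_a(x_r)=\sum_g\pi_g\lambda_g$ at the generating points. This affine identity then holds on all of $A$. So every solution satisfies $z_r\ge\max_a\ell_a(x_r)=\varphi(x_r)$.

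Conversely, the projection onto $(x,z)$ is convex, contains all vertices of $\operatorname{epi}(\varphi)^n$, and is closed under increasing $z$. Hence it contains $\operatorname{epi}(\varphi)^n$. □

*Proof of Lemma 2.* Let $Q:=2^\nu$ and $L:=2^{\nu+11}Q$. Take sets $U_0,\dots,U_\nu$ with $|U_t|=LQ^t$. Since $Q^\nu\ge K+1$, we may assume $U\subseteq U_\nu$.

**Step 1: the maps.** For each $t\in\{1,\dots,\nu\}$ there are maps $h_1,\dots,h_8:U_t\to U_{t-1}$ such that

$$\sum_{l=1}^8|h_l(A)|\ge6|A|\qquad\text{for all }A\subseteq U_t\text{ with }|A|\le2(2Q)^{t-1}. \tag{EC.1}$$

To see this, choose all values independently and uniformly. Let $N=|U_{t-1}|$ and $m=|A|$, so that $m/N\le2^{-11}/Q$. If $A$ violates (EC.1), then at least $2m$ of its $8m$ values repeat an earlier value of the same map on $A$. This has probability at most $2^{8m}(m/N)^{2m}$. There are at most $(eQN/m)^m$ sets of size $m$. The total probability of failure is therefore at most

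$$\sum_m(256\,eQm/N)^m\le\sum_{m\ge1}(e/8)^m<1.$$

We suppress the dependence of $h_l$ on $t$. Define

$$\delta_0(u,c):=[u\ne c],\qquad\delta_t(u,c):=\sum_{l=1}^8\delta_{t-1}(h_l(u),h_l(c)).$$

Let $\mathcal H$ list the $8^\nu$ compositions from $U_\nu$ to $Y:=U_0$. Then $\delta=\delta_\nu$.

**Step 2: the lists.** To any nonempty collection of at most $Q^t$ keys with values in $U_t$ we attach a set $\Lambda\subseteq U_t$. This set depends on $x\in\mathcal V^n$, contains the values of the keys at $x$, and has at most $(2Q)^t$ elements.

For $t=0$, let $\Lambda$ consist of the value of the single key. For $t\ge1$, split the keys into at most $Q$ fixed nonempty groups of at most $Q^{t-1}$ keys each. For a group $\Gamma$, let $\Lambda_{\Gamma,l}$ be the set attached to the keys $h_l(u)$, $u\in\Gamma$. Put

$$\Lambda_\Gamma:=\{c\in U_t:h_l(c)\in\Lambda_{\Gamma,l}\ \ \forall l\},\qquad\Lambda:=\bigcup_\Gamma\Lambda_\Gamma.$$

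The set $\Lambda_\Gamma$ contains the values of the keys of $\Gamma$. A subset $A\subseteq\Lambda_\Gamma$ of size $2(2Q)^{t-1}$ would satisfy $\sum_l|h_l(A)|\le8(2Q)^{t-1}=4|A|$, contrary to (EC.1). Hence $|\Lambda_\Gamma|<2(2Q)^{t-1}$ and $|\Lambda|\le(2Q)^t$.

**Step 3: the smaller tables.** For each $x$, each group $\Gamma$ and each $T:U_t\to[-1,1]$, there are $T_1,\dots,T_8:U_{t-1}\to[-1,1]$ with

$$T(c)=\frac14\sum_{l=1}^8T_l(h_l(c))\qquad\forall c\in\Lambda_\Gamma. \tag{EC.2}$$

By (EC.1) and Hall's theorem, we can give each $c\in\Lambda_\Gamma$ six of its eight cells $(l,h_l(c))$ so that no cell is given twice. Place an unknown $y_c$ in the six cells given to $c$, and place zero in all unassigned cells. Equation (EC.2) for $c$ then says that $6y_c$ plus at most two other unknowns equals $4T(c)$.

The matrix $D$ of this square system satisfies $\|Dy\|_\infty\ge(6-2)\|y\|_\infty$. So $D$ is invertible, and the solution has $\|y\|_\infty\le1$.

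**Step 4: the relations.** We now allow the table $T:U_t\to[-1,1]$ to depend on $x\in\mathcal V^n$. We show by induction on $t$ that, for any collection of at most $Q^t$ keys, there is a family of size at most $\sigma_t$ for which

$$[c\notin\Lambda]\preceq\delta_t(u,c),\qquad\pm\big(T(u)-T(c)\big)\preceq4\delta_t(u,c) \tag{EC.3}$$

for every key $u$ of the collection and every $c\in U_t$. Here $\sigma_0:=2L$ and $\sigma_t:=Q(8\sigma_{t-1}+4LQ^t)$.

For $t=0$ the first relation is an identity. For the second, take the $2L$ nonnegative functions $4[u\ne c]\pm(T(u)-T(c))$.

Let $t\ge1$ and fix a group $\Gamma$. For each $x$, choose $T_1,\dots,T_8$ as in Step 3. For each $l$, include the family given by induction for the table $T_l$ and the keys $h_l(u)$, $u\in\Gamma$. The residual

$$\eta(c):=T(c)-\frac14\sum_lT_l(h_l(c))$$

vanishes on $\Lambda_\Gamma$ and has absolute value at most 3 everywhere. For each $c\in U_t$ we may therefore include the four nonnegative functions

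$$3[c\notin\Lambda_\Gamma]\pm\eta(c),\qquad
\sum_l[h_l(c)\notin\Lambda_{\Gamma,l}]-[c\notin\Lambda_\Gamma],\qquad
[c\notin\Lambda_\Gamma]-[c\notin\Lambda].$$

Over all groups this gives at most $\sigma_t$ functions. For $u\in\Gamma$ we obtain

$$[c\notin\Lambda]\preceq[c\notin\Lambda_\Gamma]\preceq\sum_l[h_l(c)\notin\Lambda_{\Gamma,l}]\preceq\delta_t(u,c).$$

Since $\eta(u)=0$ for every $x$, we also obtain

$$\pm\big(T(u)-T(c)\big)=\pm\frac14\sum_l\big(T_l(h_l(u))-T_l(h_l(c))\big)\mp\eta(c)
\preceq\delta_t(u,c)+3[c\notin\Lambda_\Gamma]\preceq4\delta_t(u,c).$$

This proves (EC.3).

**Step 5: the size.** We have $\sigma_t/Q^t=8\sigma_{t-1}/Q^{t-1}+4LQ$. Hence

$$\sigma_\nu\le2LQ\,8^\nu Q^\nu=2^{6\nu+12}Q^\nu.$$

Split the $n$ keys into $\lceil n/Q^\nu\rceil$ collections of at most $Q^\nu$ keys. The total size is at most $(n+Q^\nu)2^{6\nu+12}$, and $Q^\nu=2^{\nu^2}\le4^\nu(K+1)$. □

*Proof of Lemma 3.* First let $b$ be a 0–1 table, and let $g_r$ be any multipliers with values in $[-1,1]$. Take the family of Lemma 2 for $b$. For each $r$, add the four nonnegative functions

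$$|b(u_r)-y|\pm(b(u_r)-y)g_r,\qquad y\in\{0,1\}.$$

The function $|b(u_r)-b(c)|$ equals $b(u_r)-b(c)$ if $b(c)=0$, and equals its negative if $b(c)=1$. Thus

$$\pm\big(b(u_r)-b(c)\big)g_r\preceq|b(u_r)-b(c)|\preceq4\delta(u_r,c). \tag{EC.4}$$

Adding the two signs also shows that $0\preceq\delta(u_r,c)$.

Now divide the numerator and denominator of each value of $T$ by a common power of two. This gives $T=p/q$ with $q\in[1/2,1)$ and $|p|<2$, where $p$ and $q$ are multiples of $2^{-\beta}$. The binary digits of $p+2$ and of $q$ form $O(\beta)$ tables with 0–1 values. Their weights sum to less than 4 and less than 1 respectively. We have the identity

$$\big(T(u_r)-T(c)\big)g_r=\frac1{q(c)}\Big(\big(p(u_r)-p(c)\big)g_r-2\big(q(u_r)-q(c)\big)\frac{T(u_r)g_r}2\Big).$$

Apply (EC.4) to the digits of $p+2$ with multipliers $g_r$, and to the digits of $q$ with multipliers $T(u_r)g_r/2$. This gives (5), with constant $2(4\cdot4+2\cdot4)=48$. □

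### EC.1.2. Charts

*Proof of Lemma 4.* (a) The set $I(c)$ is consecutive because $\varphi-\tilde\ell$ is convex. Let $e_0,e_1\in[0,\tau_j)$ be the rounding errors at $s$ and $s+3\omega$. On $[s,s+3\omega]$ we have

$$S_a\le\varphi-\tilde\ell\le S_a+\tau_j.$$

Together with $W\subseteq[s,s+3\omega]$ and $S_a\ge0$, this gives (6) and the range of $\Phi_c$. The vector $\alpha_j(a)=(-e_0,\ e_0-e_1,\ 2\tau_j)$ has the required properties.

(b) Fix a level $j$ and a breakpoint $x$. We count the charts $c=c_j(a)$ with $x\in I(c)$. There are at most $B$ values of $\omega$, and at most four values of $s$ for each.

By (6) we have $x\in W$. Since $|W|\ge\omega$, the interval $W$ also contains a point $x'\in\{x-\omega/2,\ x+\omega/2\}$. At both $x$ and $x'$, the value of $\ell_a$ lies between $\varphi-2\tau_j$ and $\varphi$.

Each of $s$ and $s+3\omega$ equals $(1-t)x+tx'$ for some $t$ with $|t|\le6$. Given $\omega$, $s$ and $x'$, each of $\ell_a(s)$ and $\ell_a(s+3\omega)$ therefore lies in a fixed interval of length at most $26\tau_j$. So each has at most 27 rounded values.

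It follows that $x$ lies in $I(c)$ for at most $8\cdot27^2B$ charts. The sets $I(c)$ are intervals of $\mathcal V$, so greedy coloring in the order of left endpoints uses at most that many colors.

(c) Suppose that a chart $c$ of level $j+1$ has $m\ge2$ children of one color. Write them as $c_j(a_1),\dots,c_j(a_m)$, where $a_1<\dots<a_m$ and $c_{j+1}(a_t)=c$ for all $t$.

The breakpoint $d_{a_{t+1}}$ lies in $I(c_j(a_{t+1}))$, and hence not in $I(c_j(a_t))$. By (6), the function $\ell_{a_{t+1}}-\ell_{a_t}$ exceeds $\tau_j$ at $d_{a_{t+1}}$. This function is increasing, so it also exceeds $\tau_j$ at $d_{a_m}$. Summing over $t$ gives $S_{a_1}(d_{a_m})>(m-1)\tau_j$.

On the other hand $d_{a_m}\in I(c)$, so $S_{a_1}(d_{a_m})\le2\rho\tau_j$ by (6). Hence $m\le2\rho$. □

*Proof of Lemma 5.* Since $K<2^B$, we have $\log\rho=O(B)$. Each entry of $M(c,i)$ is thus obtained from rationals with $O(B)$ bits by a bounded number of arithmetic operations.

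If $\operatorname{ch}(c,i)=\bot$, all entries are 0 or 1. Otherwise, take any $a$ with $c=c_{j+1}(a)$ and $c':=\operatorname{ch}(c,i)=c_j(a)$. Write $c=(j+1,\omega,s,\tilde\ell)$.

Consider a left part $\{d_p,\dots,d_q\}$. By (6), the function $z-\ell_a(x)$ takes values in $(\tau_j,2\tau_{j+1}]$ at its two end points. Suppose that there is a third point. Its abscissa lies between $d_p$ and $d_q$. Since $d_{a-1}\in I(c')$, both $\ell_{p+1}$ and $\ell_q$ have smaller slope than $\ell_a$. So $z-\ell_a(x)$ decreases from the left end point to the third point, and again from there to the right end point.

All points of the part therefore satisfy $z-\ell_a(x)\in(\tau_j,2\tau_{j+1}]$ and $x\in[s,s+3\omega]$. Their local coordinates lie in $[0,3/2]$. The right part is symmetric.

For $j=0$, the points of the middle part have local coordinates in $[0,1]$ by Lemma 4(a). For $j\ge1$, let $(x,z)$ be a corner of $c'=(j,\omega',s',\tilde\ell')$. We have $\omega'\le\omega$, and $[s',s'+3\omega']$ meets $[s,s+3\omega]$. Hence $t:=(x-s)/(3\omega)\in[-1,2]$. With $e_0,e_1$ the rounding errors of $c$, this gives

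$$|\ell_a(x)-\tilde\ell(x)|=|(1-t)e_0+te_1|\le2\tau_{j+1}.$$

Also $|z-\ell_a(x)|\le2\tau_j$. So the third local coordinate has absolute value at most 2. □

### EC.1.3. The joint model

*Proof of Proposition 1.* For each signature, F1 contributes $n2^{O(\nu)}$ functions and F2 contributes $(n+K)2^{O(\nu)}$. By Lemmas 3 and 5, F3 contributes $B(n+K)2^{O(\nu)}$. There are $B^42^{O(\nu)}$ signatures, which gives the size.

Fix $r$ and $a$, and use the notation of Section 3.4. Write $\alpha_j=\alpha_j(a)$. Define

$$G_0:=0,\qquad G_j:=\alpha_j^T\theta_j\quad(1\le j\le J),\qquad
\Delta_j:=\delta(\kappa_j,c_j)\quad(1\le j\le J),\qquad\Delta_{J+1}:=0.$$

Since $\gamma_J=\kappa_J=c_J$ and $I(c_J)=\mathcal V$, we have $E_J=\Delta_J=0$ and $G_J=S_a(x_r)$. Adding the two signs of (4) in F2 shows that $0\preceq\Delta_j$.

**Step 1: wrong guesses.** Let $1\le j<J$ and $h\in\mathcal H$, and put $y=h(c_j)$. The table in F2 takes the value $[h(\gamma_j)\ne y]$ at $\kappa_{j+1}$, and the value 0 at $c_{j+1}$. By F1 and F2,

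$$[h(\kappa_j)\ne y]\preceq E_j+[h(\gamma_j)\ne y]\preceq E_j+4\Delta_{j+1}.$$

Summing over $h$ gives $\Delta_j\preceq H(E_j+\Delta_{j+1})$. By downward induction,

$$\Delta_j\preceq\sum_{m=j}^{J-1}H^{m-j+1}E_m. \tag{EC.5}$$

**Step 2: one level.** We claim that for $0\le j<J$,

$$G_{j+1}-G_j\succeq\tau_jE_j-5\tau_jE_{j+1}-2^{12}\tau_{j+1}\Delta_{j+2}. \tag{EC.6}$$

Let $M:=M(c_{j+1},i_j)$, which is constant. Let $M':=M(\gamma_{j+1},i_j)$, which depends on $x_r$. For all $l$ and $t$ we have

$$\pm(M'_{lt}-M_{lt})\mu_{j,t}\preceq48\Delta_{j+2}. \tag{EC.7}$$

For $j\le J-2$ this follows from F3. For $j=J-1$ it holds because $M'=M$.

By (7) we have $\theta_{j+1}=M'\mu_j$, where both sides vanish if $E_{j+1}=1$. Using $\|\alpha_{j+1}\|_1\le4\tau_{j+1}$, we get

$$G_{j+1}=\alpha_{j+1}^TM\mu_j+\alpha_{j+1}^T(M'-M)\mu_j
\succeq\alpha_{j+1}^TM\mu_j-4\cdot12\cdot48\,\tau_{j+1}\Delta_{j+2}. \tag{EC.8}$$

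We split $\alpha_{j+1}^TM\mu_j$ into the contributions of the three parts. For a nonzero column of $M$, the coefficient of $\mu_{j,t}$ is the value of $z-\ell_a(x)$ at the corresponding point.

*Left and right parts.* Let $m_L$ be the sum of the four left components of $\mu_j$. If the left part for $(c_{j+1},i_j)$ is nonempty, its four coefficients are at least $\tau_j$ by Lemma 5. Its contribution is then $\succeq\tau_jm_L$.

If that part is empty, its columns of $M$ and its contribution are zero. We have $M'_{1t}=1$ whenever $\mu_{j,t}>0$. So $m_L$ is the sum of the four left terms $(M'_{1t}-M_{1t})\mu_{j,t}$, and $m_L\preceq192\Delta_{j+2}$ by (EC.7).

In both cases the contribution is $\succeq\tau_jm_L-192\tau_j\Delta_{j+2}$. The same holds for the right part, with $m_R$ defined analogously.

If $E_{j+1}=0$, then $\gamma_j=\operatorname{ch}(\gamma_{j+1},i_j)$ by (8). The middle part for $(\gamma_{j+1},i_j)$ is then $I(\gamma_j)$. Hence

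$$m_L+m_R=(1-E_{j+1})E_j=E_j-E_{j+1}+E_{j+1}(1-E_j)\succeq E_j-E_{j+1}.$$

*Middle part.* For $j=0$, its points lie on the graph of $\ell_a$. Its contribution is therefore $0=G_0$.

For $j\ge1$, its points are the corners of $c_j$. Its coefficients are thus $\alpha_j^Tv$ for the four vectors $v\in\{1\}\times\{0,1\}^2$. The combination of these vectors with the middle components of $\mu_j$ equals $\theta_j$ if $E_{j+1}=E_j=0$, and equals zero otherwise. The contribution is therefore

$$(1-E_{j+1})G_j=G_j-\alpha_j^T(E_{j+1}\theta_j)\succeq G_j-4\tau_jE_{j+1}.$$

The last relation uses $\|\alpha_j\|_1\le4\tau_j$ and the functions $E_{j+1}(1\pm\theta_{j,l})$ of F1.

Substituting the three contributions into (EC.8) proves (EC.6), because $2304+384\le2^{12}$.

**Step 3: all levels.** Sum (EC.6) over $j$ and apply (EC.5). For $m\ge j+2$, the term $\tau_{j+1}\Delta_{j+2}$ charges $E_m$ the amount

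$$\tau_{j+1}H^{m-j-1}=\tau_m(H/\rho)^{m-j-1}.$$

Since $G_0=0$, $E_J=0$ and $0\preceq E_m$, we obtain

$$S_a(x_r)=G_J\succeq\Big(1-\frac5\rho-2^{12}\sum_{t\ge1}\Big(\frac H\rho\Big)^t\Big)\sum_{m=0}^{J-1}\tau_mE_m.$$

The factor in parentheses is positive because $H/\rho=2^{-14}$. Hence $0\preceq S_a(x_r)$. □

*Proof of Theorem 1.* Merge adjacent pieces of equal slope. Then apply Proposition 1 and Lemma 1. □

### EC.1.4. Consequences and extensions

*Proof of Corollaries 1 and 2.* A polygon is the intersection of the epigraph of its lower boundary and the hypograph of its upper boundary. After the reflection $z\mapsto2^B-1-z$, the second set is also the epigraph of a convex function with $B$-bit data. Applying Theorem 1 to both functions proves Corollary 2(a). A boundary with only one piece is modeled directly.

The polygon $P_K$ of Theorem 2 has $B=O(\log K)$. At least one of its two epigraphs has extension complexity at least $\operatorname{xc}(P_K)/2$. The relaxation of a sharp model of this epigraph is an LP model of it. Since $B^5=2^{O(\sqrt{\log K})}$, Corollary 1 follows.

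Similarly, for $n\ge K$ we have $\operatorname{xc}(P_K^n)\le n2^{O(\sqrt{\log K})}$, while $\operatorname{xc}(P_K)\ge K^{1/2-o(1)}$. This proves Corollary 2(b).

For part (c), let $K=2^m$, and let $R_t$ be the product of $2^t$ copies of $P_K$. Then

$$\prod_{t=0}^{m-1}\frac{\operatorname{xc}(R_t\times R_t)}{\operatorname{xc}(R_t)}=\frac{\operatorname{xc}(P_K^K)}{\operatorname{xc}(P_K)}\le2^{m(1/2+o(1))}.$$

So one of the $m$ factors is at most $\sqrt2+o(1)$. □

*Proof of Theorem 3.* We may assume that the segments in (2) are distinct and that there are at least two of them. Then $K\le2^{4B}$. Let $R(k)\in\{0,\dots,2^{4B}-1\}$ be the integer whose binary digits list $d_k,f_k,d'_k,f'_k$.

Let $\psi^+$ and $\psi^-$ be the piecewise linear functions on $[1,K]$ that interpolate $2^{4B}k^2\pm R(k)$ at the integers. Their second differences are

$$2^{4B+1}\pm\big(R(k+1)-2R(k)+R(k-1)\big)>0.$$

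Both functions are therefore convex, and they have $O(B)$-bit data.

For each copy $r$, introduce binary digits for an integer $k_r$ and for a $4B$-bit integer $R_r$. The product of a binary variable and a variable in $[0,1]$ is modeled exactly by one variable and four inequalities. Hence $k_r^2$ can be written linearly using $O(B^2)$ variables and constraints. By two applications of Theorem 1, impose

$$\big(k_r,\ 2^{4B}k_r^2\pm R_r\big)\in\operatorname{epi}(\psi^\pm)\qquad\forall r.$$

These constraints hold exactly when $1\le k_r\le K$ and $R_r=R(k_r)$. The four numbers describing piece $k_r$ are then linear expressions in the digits of $R_r$. Now add

$$0\le\lambda_r\le1,\qquad x_r=\lambda_rd_{k_r}+(1-\lambda_r)d'_{k_r},\qquad z_r\ge\lambda_rf_{k_r}+(1-\lambda_r)f'_{k_r},$$

and linearize the $4B$ products of $\lambda_r$ with digits. By (2), the result is a model of $\operatorname{epi}(f)^n$.

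Finally, $\operatorname{conv}(\operatorname{epi}(f))$ is the epigraph of a convex function $\varphi$ whose vertices are among the $2K$ points in (2). Add an LP model of $(x,z)\in\operatorname{epi}(\varphi)^n$, using Theorem 1 if $\varphi$ has at least two pieces and a direct description otherwise. This removes no point of $\operatorname{epi}(f)^n$.

The projection of the LP relaxation is convex, contains $\operatorname{epi}(f)^n$, and is contained in $\operatorname{epi}(\varphi)^n=\operatorname{conv}(\operatorname{epi}(f)^n)$. So the model is sharp. Its size is $O(nB^2)$ plus three terms of the form (1). □

*Proof of Corollary 3.* Let $P=3P_K$. The centroid $o$ of any three vertices of $P$ is an interior integer point. Let $f:P\to\mathbb R$ be 0 at $o$, be 1 on the boundary of $P$, and be affine on each triangle spanned by $o$ and an edge. Then $f$ is convex, and $\Pi:=\operatorname{epi}(f)\cap\{z\le1\}$ is a pyramid whose base is a copy of $P$.

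Take a sharp model of $\operatorname{epi}(f)^n$ whose relaxation has $m$ inequalities. Adding $z_r\le1$ for all $r$ gives an LP model of $\Pi^n$. By Theorem 4 and induction on $n$,

$$m+n\ge\operatorname{xc}(\Pi^n)=n\operatorname{xc}(\Pi)\ge n\operatorname{xc}(P_K).$$

Theorem 2 completes the proof. □
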